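# Linear regression at finite temperature with Gaussian data and log-concave priors: a convex TAP free energy and order-one error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayesian linear regression with $N$ samples, $d=O(N)$ Gaussian covariates of arbitrary covariance, Gaussian noise and an arbitrary log-concave prior. The prior need not be separable, smooth or matched to the data. We prove that, in suitable variables, the Thouless–Anderson–Palmer (TAP) free energy is globally convex. Provided that the effective number of parameters at its minimum is at most $(1-\varepsilon)N$, we prove two further results, uniformly in the temperature and outside an exponentially unlikely event. First, the minimum equals the negative logarithm of the partition function up to an error of order one in probability. Second, conditionally on the minimiser and its residuals, the full joint law of $n$ posterior samples is within relative entropy $O(n^2)$ of the law of $n$ independent draws from the TAP approximation. The proviso can be checked on the data. It holds if $d\le(1-\varepsilon)N$, if the prior is strongly log-concave on the scale of the likelihood, or, with overwhelming probability, if the signal-to-noise ratio at the given temperature is bounded.

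PACS numbers: 02.50.Tt, 02.50.Cw, 75.10.Nr

---

In the statistical physics of inference, one Gibbs–Boltzmann distribution gives the maximum a posteriori (MAP) estimator at zero temperature and the Bayesian posterior at unit temperature. Mozeika *et al.* [1] asked how much of the replica theory [2] of this distribution can be obtained exactly for linear regression with correlated covariates and an unknown noise level. They found the law of the maximum likelihood estimator, and the mean and variance of the free energy, at finite $N$ and $d$. Their calculations use a Gaussian prior, for which the partition function is a determinant. For a Laplace prior, or a prior confined to a convex set, there is no such formula.

At zero temperature general convex penalties are well understood [3–5]. Results at positive temperature are more restricted. The limiting free energy is known for independent covariates with a matched product prior [6] or a mismatched Gaussian prior [7], and finite-dimensional marginals have been described for product priors [8].

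A description of the posterior for an individual data set is expected from the TAP free energy [9, 10]. Its accuracy to $o(N)$ was proved for a spherical prior in [11, 12]. For independent covariates and matched product priors, [13] obtained the same accuracy, consistent marginals and convexity near a minimiser. These works allow priors that are not log-concave. They do not cover general correlations or mismatch, and they do not resolve the free energy on the order-one scale that matters for Bayes factors. Similarly, the decoupling principle of replica theory [14] is usually stated for a few coordinates at a time.

Here we show that, for log-concave priors and under the proviso stated below, the positive-temperature problem reduces to a convex zero-temperature problem with an error that does not grow with the system size. This holds for the free energy and for the law of entire posterior samples.

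The main tool is a convexity property that extends the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey [15] to measures without symmetry, and we prove it by their $L^2$ method. Three other ideas are borrowed. Computing moments conditionally on a TAP solution is due to Bolthausen [16]. The Kac–Rice formula was applied to TAP solutions in [17, 18]. Our lower-tail estimate adapts an argument of Talagrand [19].

Let the data $\mathcal D=\{t,Z\}$ be generated by

$$t=Z\theta_0+\sigma_0\epsilon. \tag{1}$$

The $N$ rows of $Z$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, and $\epsilon\sim\mathcal N(0,I_N)$ is independent of $Z$. The vector $\theta_0$, the matrix $\Sigma\succ0$ and the number $\sigma_0>0$ are arbitrary. We write $\zeta=d/N$ and $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$.

Inference uses a noise level $\sigma>0$ and a lower semicontinuous convex function $R:\mathbb R^d\to(-\infty,\infty]$ whose domain has non-empty interior $\mathcal K$. Throughout, we assume that $e^{-R}$ is integrable or that $d<N$. At inverse temperature $\beta\in(0,\infty)$ the Gibbs–Boltzmann distribution is

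$$P_\beta(\theta|\mathcal D)=\exp\Big\{\beta F_\beta[\mathcal D]-\frac{\beta}{2\sigma^2}\|t-Z\theta\|^2-\beta R(\theta)\Big\}, \tag{2}$$

where normalisation defines the free energy $F_\beta[\mathcal D]$. Averages over (2) are written $\langle\cdots\rangle_\beta$.

For a density $q$ with mean $m_q$, finite covariance $C_q$ and differential entropy $S[q]$, put $\chi[q]=\beta\sigma^{-2}\mathrm{Tr}(\Sigma C_q)$. The Gibbs variational principle reads

$$\beta F_\beta[\mathcal D]=\min_q\Big\{\beta\langle R\rangle_q-S[q]+\frac{\beta\|t-Zm_q\|^2}{2\sigma^2}+\frac{\beta\,\mathrm{Tr}(ZC_qZ^T)}{2\sigma^2}\Big\}. \tag{3}$$

The TAP free energy replaces the last term by an Onsager term that does not involve the data:

$$\hat\Phi[\mathcal D]=\inf_q\Big\{\beta\langle R\rangle_q-S[q]+\frac{\beta\|t-Zm_q\|^2}{2\sigma^2}+\frac N2\log(1+\chi[q])\Big\}. \tag{4}$$

This is a finite-dimensional problem. For $m\in\mathcal K$ and $\mu>0$ define

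$$A(m,\mu)=\min_{q:\,m_q=m}\Big\{\beta\langle R\rangle_q-S[q]+\frac\mu2\chi[q]\Big\}. \tag{5}$$

The minimiser is

$$q_{m,\mu}(\theta)\propto\exp\Big\{-\beta R(\theta)-\frac{\beta\mu}{2\sigma^2}\|\theta-\tilde\theta\|_\Sigma^2\Big\}, \tag{6}$$

with $\tilde\theta$ chosen so that the mean is $m$. Thus $q_{m,\mu}$ is the tempered posterior for a single Gaussian observation $\tilde\theta$ of $\theta$.

Put $O(\mu)=\frac12[\mu-N-N\log(\mu/N)]$. Since $\min_\mu\{\mu\chi/2+O(\mu)\}=\frac N2\log(1+\chi)$, the value (4) is the infimum of

$$\Phi(m,\mu)=\frac{\beta}{2\sigma^2}\|t-Zm\|^2+A(m,\mu)+O(\mu). \tag{7}$$

We now state the results. All proofs are in the Appendices.

**Convexity of the TAP free energy**—The first result is deterministic.

**Theorem 1.** *The function $A$, and hence $\Phi$ for every data set, is jointly convex in $(m,\log\mu)$. If $e^{-R}$ is integrable, or if $Z$ has rank $d<N$, then $\Phi$ has a minimiser $(\hat m,\hat\mu)$, and $\hat\mu$ is unique. The vector $\hat m$ minimises $\beta\|t-Zm\|^2/2\sigma^2+V(m)$, where*

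$$V(m)=\min_{\mu>0}\{A(m,\mu)+O(\mu)\} \tag{8}$$

*is a smooth convex function on $\mathcal K$ that does not depend on the data.*

So $\hat m$ is an ordinary penalised least squares estimator. An asymptotic correspondence of this kind, for matched product priors, was proposed in [20].

Write $\hat q=q_{\hat m,\hat\mu}$. Stationarity in $\mu$ gives

$$\hat\mu=\frac{N}{1+\chi[\hat q]},\qquad k:=\hat\mu\,\chi[\hat q]=N-\hat\mu. \tag{9}$$

We call $k$ the *effective number of parameters*. For a flat prior $k=d$. The remaining theorems concern the event $k\le(1-\varepsilon)N$, that is, $\hat\mu\ge\varepsilon N$. Given $\Sigma$, this event is observable. There are also three simple lower bounds on $\hat\mu$.

(i) Always $\hat\mu\ge N-d$.

(ii) If $R(\theta)-\kappa N\|\theta\|_\Sigma^2/2\sigma^2$ is convex for some $\kappa>0$, then $\hat\mu\ge N/(1+\zeta/\kappa)$.

(iii) If $q_0\propto e^{-\beta R}$ is normalisable, put

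$$B=\frac\beta{\sigma^2}\Big(\sigma_0^2+\big\langle\|\theta-\theta_0\|_\Sigma^2\big\rangle_{q_0}\Big). \tag{10}$$

Then $\hat\mu\ge e^{-3B}N$ with probability at least $1-e^{-N/7}$.

Bounds (i) and (ii) do not involve the temperature. Bound (iii) covers, for example, the Laplace prior at $\beta=1$ and any fixed $\zeta$, in the usual scaling $\|\Sigma\|=O(1/d)$, $\|\theta_0\|^2=O(d)$.

**Statistical properties of the free energy**—Let $\mathcal T=(\hat m,\,t-Z\hat m)$ denote the TAP estimator together with its residuals.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are constants $C$ and $N_0$, depending only on $\varepsilon$, with the following property. Let the data follow (1), with $N\ge N_0$ and $d\le N/\varepsilon$. Then there is an event $\mathcal G\subset\{\hat\mu\ge\varepsilon N\}$, determined by $\mathcal T$, such that*

$$\mathrm{Prob}\big[\{\hat\mu\ge\varepsilon N\}\setminus\mathcal G\big]\le2e^{-N},$$

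*and on $\mathcal G$*

$$\mathbb E\Big[\exp\big|\beta F_\beta[\mathcal D]-\hat\Phi[\mathcal D]\big|\;\Big|\;\mathcal T\Big]\le C. \tag{11}$$

*In particular, for all $x>0$,*

$$\mathrm{Prob}\big[\hat\mu\ge\varepsilon N,\ |\beta F_\beta-\hat\Phi|>x\big]\le Ce^{-x}+2e^{-N}. \tag{12}$$

The constants do not depend on $R,\Sigma,\theta_0,\sigma_0,\sigma$ or $\beta$. At $\beta=1$ the theorem says that a convex program in $d+1$ variables gives the Bayesian evidence up to a factor that is bounded in probability.

The order of the error is optimal. For $R=0$ and $\zeta<1$, the maximum likelihood case of [1], the difference $\beta F_\beta-\hat\Phi$ is a constant plus $\frac12\log\det(Z^TZ)$. Its fluctuations are asymptotically Gaussian with variance $-\frac12\log(1-\zeta)$.

**Distribution of posterior samples**—Draw $\theta_1,\dots,\theta_n$ independently from (2). Their law on $\mathbb R^{nd}$, conditionally on $\mathcal T$, is

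$$P_n=\mathbb E\big[P_\beta(\cdot|\mathcal D)^{\otimes n}\,\big|\,\mathcal T\big]. \tag{13}$$

Let $D(\cdot\|\cdot)$ denote the relative entropy.

**Theorem 3.** *Under the assumptions of Theorem 2, on the event $\mathcal G$ and for every $n\ge1$,*

$$D(P_n\|\hat q^{\otimes n})+D(\hat q^{\otimes n}\|P_n)\le Cn^2, \tag{14}$$

*where $C$ depends only on $\varepsilon$.*

This is a decoupling principle for all $d$ coordinates at once. For fixed $n$ it implies mutual contiguity: any sequence of events has vanishing probability under $P_n$ if and only if it has vanishing probability under $\hat q^{\otimes n}$.

The average in (13) is essential. For a flat prior and fixed $\zeta\in(0,1)$, the relative entropy between $P_\beta(\cdot|\mathcal D)$ itself and $\hat q$ is of order $N$.

**The posterior mean and other observables**—The case $n=2$ nevertheless controls averages for an individual data set.

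**Corollary 1.** *Under the assumptions of Theorem 2, let $f$ be a map into any Euclidean space with $\|f(\theta)-f(\theta')\|\le\|\theta-\theta'\|_\Sigma$. Then on $\mathcal G$*

$$\mathbb E\Big[\big\|\langle f\rangle_\beta-\langle f\rangle_{\hat q}\big\|^2\;\Big|\;\mathcal T\Big]\le\frac{C\sigma^2}{\beta\sqrt N}. \tag{15}$$

The choice $f(\theta)=\Sigma^{1/2}\theta$ bounds the distance between the posterior mean and $\hat m$.

**Inference of the noise parameter**—In [1] the parameter $\sigma^2$ is itself inferred. For this one needs an approximation that is uniform in $\sigma$.

**Corollary 2.** *Let the data follow (1), with $d\le N/\varepsilon$ and $N\ge N_0(\varepsilon)$. Suppose that $e^{-R}$ is integrable and that $B\le1/\varepsilon$ at $\sigma=\sigma_*$. Then, with probability at least $1-C/N$,*

$$\sup_{\sigma\ge\sigma_*}\big|\beta F_\beta[\mathcal D]-\hat\Phi[\mathcal D]\big|\le2\log N+C, \tag{16}$$

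*where $C$ depends only on $\varepsilon$.*

The same error bound therefore holds after integrating over $\sigma^2$ with any prior supported in $[\sigma_*^2,\infty)$. That prior need not be log-concave.

**Summary**—The TAP free energy of linear regression is convex for every log-concave prior. For Gaussian data with $d=O(N)$, and with an effective number of parameters at most $(1-\varepsilon)N$, it determines $\beta F_\beta$ and the law of any fixed number of posterior samples up to errors of order one. The mechanism is inequality (B4) below: thermal fluctuations under a log-concave prior are dominated by those under a flat prior in $k$ dimensions, which is the exactly solvable case of [1].

We have not treated non-Gaussian covariates, other likelihoods or priors that are not log-concave. We do not claim that the rates in (15) and (16) are optimal.

## Appendix A: Ingredients

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\varepsilon$, and $N\ge N_0(\varepsilon)$ in all probabilistic estimates. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The variance of a vector is the trace of its covariance.

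Change variables to $y=(\beta/\sigma^2)^{1/2}\Sigma^{1/2}(\theta-\theta_0)$, and define the convex function $U$ by $e^{-U(y)}dy=e^{-\beta R(\theta)}d\theta$. We write $x$ for the image of $m$ and keep the symbols $\mathcal K,A,V,\Phi$. Put

$$X=Z\Sigma^{-1/2},\qquad G=(X,-\epsilon),\qquad s=\beta^{1/2}\sigma_0/\sigma>0.$$

Then $G$ is an $N\times(d+1)$ standard Gaussian matrix, $\chi[q]=\mathrm{Var}_q(y)$, and

$$e^{-\beta F_\beta}=\int e^{-U(y)-\frac12\|G(y,s)\|^2}dy,\qquad\Phi(x,\mu)=\tfrac12\|G(x,s)\|^2+A(x,\mu)+O(\mu). \tag{A1}$$

A density is called $\mu$-strongly log-concave if its product with $e^{\mu\|y\|^2/2}$ is log-concave. We use the following standard facts.

**(I1)** Under a $\mu$-strongly log-concave density, $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2/\mu$. Moreover $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2\mu}$ for $L$-Lipschitz $f$ [21].

**(I2)** The singular values of an $M\times p$ standard Gaussian matrix with $M\ge p$ lie within $\sqrt p+r$ of $\sqrt M$, with probability at least $1-2e^{-r^2/2}$ [22].

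**(I3)** For a standard Gaussian vector $g$ and a measurable set $\Omega$, $\mathbb E\exp\{\mathrm{dist}(g,\Omega)^2/4\}\le1/\mathrm{Prob}[g\in\Omega]$ [23].

**(I4)** For a smooth positive probability density $e^{-\psi}$, let $L=\Delta-\nabla\psi\cdot\nabla$. The functions $L\varphi$ with $\varphi\in C_c^\infty$ are dense among the square-integrable functions of mean zero [15].

**(I5)** Consider the exponential tilts $e^{h\cdot y}$ of a density whose Laplace transform is finite everywhere. The map from $h$ to the mean is a diffeomorphism onto the interior of the convex support [24].

## Appendix B: Convexity of the TAP free energy

### 1. A variance inequality

**Lemma 1.** *For a $\mu$-strongly log-concave density and a quadratic polynomial $f$,*

$$\mathrm{Var}f\le\frac1{2\mu}\mathrm{Var}(\nabla f)+\frac1\mu\|\mathbb E\nabla f\|^2. \tag{B1}$$

*Proof.* Convolution with $\mathcal N(0,\tau I)$ gives a smooth positive density that is $\mu/(1+\tau\mu)$-strongly log-concave, and its moments converge as $\tau\to0$. So we may assume that the density $e^{-\psi}$ is smooth and positive.

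Let $\varphi\in C_c^\infty$. Integration by parts, followed by (I1) for each $\partial_i\varphi$, gives

$$\mathbb E(L\varphi)^2=\mathbb E\|\nabla^2\varphi\|_F^2+\mathbb E[\nabla\varphi\cdot\nabla^2\psi\nabla\varphi]\ge2\mu\mathrm{Var}(\nabla\varphi)+\mu\|\mathbb E\nabla\varphi\|^2.$$

Also

$$-\mathbb E[fL\varphi]=\mathbb E[(\nabla f-\mathbb E\nabla f)\cdot(\nabla\varphi-\mathbb E\nabla\varphi)]+\mathbb E\nabla f\cdot\mathbb E\nabla\varphi.$$

Completing the two squares shows that $-2\mathbb E[fL\varphi]-\mathbb E(L\varphi)^2$ is at most the right side of (B1). By (I4), its supremum over $\varphi$ is $\mathrm{Var}f$. ∎

### 2. Proof of Theorem 1

Write $\bar y=y-x$ and

$$\mathcal E=-U(y)-\tfrac\mu2\|\bar y\|^2+h\cdot\bar y,\qquad\Psi_h(x,\mu)=-\log\int e^{\mathcal E}dy.$$

By (I5), for each $x\in\mathcal K$ there is a unique $h=h(x,\mu)$ for which the density $\nu\propto e^{\mathcal E}$ has mean $x$. This $h$ is smooth in $(x,\mu)$ and maximises the concave function $h\mapsto\Psi_h$.

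For a density $q$ of mean $x$, the expression minimised in (5) equals $\Psi_h+D(q\|\nu)$. Hence $\nu$ is the density (6). With $\chi=\mathrm{Var}_\nu(y)$, we obtain

$$A=\max_h\Psi_h,\qquad\nabla_xA=h,\qquad\frac{\partial A}{\partial\log\mu}=\frac{\mu\chi}2,\qquad\nabla_x^2A=\mathrm{Cov}_\nu^{-1}-\mu I. \tag{B2}$$

*Convexity.* Fix a point $(x,\mu)$ and freeze $h=h(x,\mu)$. Move $(x,\log\mu)$ along a straight line with velocity $(\dot x,\tau)$. At the starting point,

$$\mathcal E'=-\tfrac12\tau\mu\|\bar y\|^2+\mu\dot x\cdot\bar y-h\cdot\dot x,\qquad\langle\mathcal E''\rangle_\nu=-\tfrac12\tau^2\mu\chi-\mu\|\dot x\|^2.$$

The gradient $\nabla_y\mathcal E'$ has variance $\tau^2\mu^2\chi$ and mean $\mu\dot x$. Lemma 1 therefore gives $\mathrm{Var}_\nu\mathcal E'\le-\langle\mathcal E''\rangle_\nu$, that is,

$$\Psi_h''=-\mathrm{Var}_\nu\mathcal E'-\langle\mathcal E''\rangle_\nu\ge0.$$

Since $A\ge\Psi_h$, with equality at the starting point, $A''\ge0$ there. This proves convexity.

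*Existence.* Extend $A$ to all $x$ as $\sup_h\Psi_h$, which is lower semicontinuous. At a boundary point of $\mathcal K$, sending $h$ to infinity along an outward normal gives $A=\infty$.

If $e^{-U}$ is integrable, then $U(y)\ge c_1\|y\|-C_1$ with constants depending on $U$. Choosing $h$ of length $c_1/2$ along $x$ gives $A\ge c_1\|x\|/2-C_2$ for all $\mu$.

In any case $U$ is bounded below by an affine function $l$, so (5) gives $A\ge l(x)+\frac d2\log(\mu/2\pi)$.

Under the first or the second hypothesis of the theorem, respectively, these bounds show that $\Phi$ has compact sublevel sets in $\mathcal K\times(0,\infty)$. They also show that the minimum in (8) is attained.

*The function $V$.* The second derivative of $O$ in $\log\mu$ is $\mu/2>0$. Hence $\hat\mu$ is unique, and the minimiser $\mu(x)$ in (8) is unique and smooth. So $V$ is smooth, and it is convex as a partial minimum of a convex function. ∎

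### 3. Bounds (i)–(iii) and the Hessian of $V$

By (I1), $\mathrm{Cov}_\nu\preceq I/\mu$. Hence $k\le d$, which is (i). Under the hypothesis of (ii), $\mathrm{Cov}_\nu\preceq I/\kappa N$, so $\chi\le\zeta/\kappa$.

For (iii), note that $q_0$ minimises $\beta\langle R\rangle_q-S[q]$. Comparing $\hat q$ with $q_0$ in (4) gives

$$\frac N{\hat\mu}\le(1+\chi[q_0])\exp\frac{\beta\|t-Zm_{q_0}\|^2}{N\sigma^2}. \tag{B3}$$

Here $\chi[q_0]\le B$, and the exponent is at most $B/N$ times a chi-square variable with $N$ degrees of freedom. That variable exceeds $2N$ with probability at most $e^{-N/7}$, which proves (iii).

**Lemma 2.** *If $\mu(x)\ge\varepsilon N$, then $\nabla^2V(x)$ has at most $(1-\varepsilon/2)N+1$ eigenvalues below $\varepsilon^2N/2$.*

*Proof.* At $\mu=\mu(x)$ we have $\mathrm{Tr}(\mu\,\mathrm{Cov}_\nu)=N-\mu\le(1-\varepsilon)N$. By (B2), each eigenvalue of $\nabla_x^2A$ below $\varepsilon\mu/2$ contributes more than $1/(1+\varepsilon/2)$ to this trace. So there are at most $(1-\varepsilon/2)N$ of them. Eliminating $\mu$ changes the Hessian by a matrix of rank at most one. ∎

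### 4. Domination by a flat prior

**Lemma 3.** *Let $\nu$ be as above and let $k=\mu\chi$. For all $z>0$ and $g\in\mathbb R^d$,*

$$\Big\langle e^{-\frac12(z-\mu)\|\bar y\|^2+g\cdot\bar y}\Big\rangle_\nu\le(z/\mu)^{-k/2}e^{\|g\|^2/2z}. \tag{B4}$$

*Let $\bar Y$ be the $2\times d$ matrix whose rows are two independent copies of $\bar y$. For every $2\times2$ matrix $W\succ0$ and every $2\times d$ matrix $H$,*

$$\Big\langle e^{-\frac12\mathrm{Tr}[(W-\mu I)\bar Y\bar Y^T]+\mathrm{Tr}(H\bar Y^T)}\Big\rangle_{\nu^{\otimes2}}\le\det(W/\mu)^{-k/2}e^{\frac12\mathrm{Tr}(H^TW^{-1}H)}. \tag{B5}$$

*Proof.* Let $x+\delta$ be the mean of $\nu$ tilted by the exponential in (B4). Re-centring the exponent at $x+\delta$ shows that the left side of (B4) equals

$$\exp\big\{A(x,\mu)-A(x+\delta,z)+(h+g)\cdot\delta-\tfrac z2\|\delta\|^2\big\}.$$

Convexity and (B2) give

$$A(x+\delta,z)\ge A(x,\mu)+h\cdot\delta+\tfrac k2\log(z/\mu).$$

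Together with $g\cdot\delta-z\|\delta\|^2/2\le\|g\|^2/2z$, this proves (B4).

For (B5), apply (B4) to the first row with $z=W_{11}$, and then to the second row with $z=W_{22}-W_{12}^2/W_{11}$. ∎

## Appendix C: Distribution of the data given the TAP estimator

### 1. The conditional law

Write $u=(x,s)$. The pair $\mathcal T$ is equivalent to a solution $(x,v)$ of

$$\nabla V(x)+X^Tv=0,\qquad Gu-v=0. \tag{C1}$$

On the event $\hat\mu\ge\varepsilon N$ we have $v\ne0$ almost surely. Indeed, if $v=0$, then $x$ belongs to the non-random convex set $\mathcal M$ of minimisers of $V$. The Hessian $\nabla^2V(x)$ vanishes along $\mathcal M$, so $\dim\mathcal M\le N-1$ by Lemma 2. Then $G$ is almost surely injective on the span of $\mathcal M\times\{s\}$, which contradicts $Gu=0$.

For fixed $x$ and $v\ne0$, the left side of (C1) is a surjective affine function of $G$, because $s>0$. Its Jacobian in $(x,v)$ has absolute determinant

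$$J=\det(\nabla^2V(x)+X^TX).$$

By Sard's theorem, almost surely $J>0$ at every solution with $v\ne0$. By convexity such a solution is unique.

The Kac–Rice formula [25], which here is the area formula for the projection $(x,v,G)\mapsto G$ of the solution manifold, states that for measurable $f\ge0$

$$\mathbb E[f(x,v,G);\,v\ne0]=\int dx\,dv\;p(x,v)\,\mathbb E_0[Jf(x,v,G)]. \tag{C2}$$

On the right, $\mathbb E_0$ is the Gaussian expectation conditioned on the linear constraints (C1) at fixed $(x,v)$, and

$$p(x,v)=\mathcal N\big(v\,\big|\,0,\|u\|^2I\big)\;\mathcal N\Big(-\nabla V(x)\,\Big|\,\frac{\|v\|^2x}{\|u\|^2},\|v\|^2\Pi\Big), \tag{C3}$$

where

$$\Pi=I-aa^T,\qquad a=x/\|u\|.$$

Consequently

$$\mathbb E[f\,|\,\mathcal T]=\mathbb E_0[\bar Jf],\qquad\bar J=J/\mathbb E_0J. \tag{C4}$$

The constraints fix $Gu$ and $G^Tv$. They leave the block of $G$ that maps $u^\perp$ to $v^\perp$ standard Gaussian. Therefore, under $\mathbb E_0$,

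$$X^TX=bb^T+\Pi^{1/2}\tilde G^T\tilde G\,\Pi^{1/2},\qquad b=-\nabla V(x)/\|v\|, \tag{C5}$$

where $\tilde G$ is an $(N-1)\times d$ standard Gaussian matrix. Put

$$\mathsf D=\nabla^2V(x)+bb^T,\qquad\mathsf H=\mathsf D+\Pi^{1/2}\tilde G^T\tilde G\,\Pi^{1/2},\qquad\bar{\mathsf H}=\mathsf D+N\Pi,$$

so that $J=\det\mathsf H$.

**Lemma 4.** *Suppose that $\mu(x)\ge\varepsilon N$, and let $\tilde G$ have any number of rows between $(1-\varepsilon/4)N-1$ and $N$. Then $\mathsf H\succeq c\bar{\mathsf H}$ with probability at least $3/4$.*

*Proof.* Since $0\prec\Pi\preceq I$, the eigenvalue count of Lemma 2 also holds for $\mathsf D'=\Pi^{-1/2}\mathsf D\Pi^{-1/2}$. Split a vector as $y=y_-+y_+$, where $y_-$ is its projection on the eigenspaces of $\mathsf D'$ with eigenvalues below $\varepsilon^2N/2$.

By (I2), with probability at least $3/4$ we have $\|\tilde G\|\le C\sqrt N$ and $\|\tilde Gy_-\|\ge c\sqrt N\|y_-\|$ for all $y_-$. Then

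$$N\|y\|^2\le C\|\tilde Gy\|^2+CN\|y_+\|^2\le C\,y\cdot(\mathsf D'+\tilde G^T\tilde G)y.$$

So $\mathsf H\succeq cN\Pi$. Combining this with $\mathsf H\succeq\mathsf D$ proves the lemma. ∎

### 2. The event $\mathcal G$

The vector $\tilde b=G^Tv/\|v\|$ is determined by $(x,v)$: its first $d$ entries form $b$, and $\tilde b\cdot u=\|v\|$. Define

$$\mathcal G=\big\{\mu(x)\ge\varepsilon N,\ \ \|\tilde b\|\le C_0\sqrt N,\ \ \|v\|^2\ge\delta_0N\|u\|^2\big\}.$$

By (I2), we can choose $C_0$ so that the second condition fails with probability at most $e^{-N}$.

For the third condition, let $z=\|v\|^2/\|u\|^2$, and let $p_M$ be the chi-square density with $M$ degrees of freedom. By (C2), (C3) and (C5), the density of $(x,z)$ has the form

$$p_N(z)\,\omega(x,z)\,j_N(x,z),\qquad j_N=\mathbb E_0J.$$

Here $\omega$ is the second factor in (C3).

Keep $V$ fixed, and reduce the number of rows of $G$ to $N'=N-2\ell$, where $\ell=\lfloor\varepsilon N/8\rfloor$. This does not change $\omega$. The new problem is again convex, so it has at most one non-degenerate critical point. Hence $\int p_{N'}\,\omega\,j_{N'}\le1$.

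We compare the two densities. First, $p_N(z)/p_{N'}(z)\le(z/N')^\ell$. Second, $\mathsf H\preceq\max(1,\|\tilde G\|^2/N)\bar{\mathsf H}$, so (I2) and $d\le N/\varepsilon$ give $j_N\le C^N\det\bar{\mathsf H}$. Third, Lemma 4 gives $j_{N'}\ge c^N\det\bar{\mathsf H}$ whenever $\mu(x)\ge\varepsilon N$. It follows that

$$\mathrm{Prob}[\hat\mu\ge\varepsilon N,\ z<\delta_0N]\le(2\delta_0)^\ell C^N\le e^{-N}$$

for $\delta_0=\delta_0(\varepsilon)$ small enough. This proves the bound on $\{\hat\mu\ge\varepsilon N\}\setminus\mathcal G$ in Theorem 2.

For $y\in\mathbb R^d$, decompose $(y,0)$ along $u$ and $u^\perp$, and take the scalar product with $\tilde b$. On $\mathcal G$ this gives

$$\sqrt{\delta_0N}\,|a\cdot y|\le|b\cdot y|+C_0\sqrt N\|\Pi^{1/2}y\|.$$

Hence on $\mathcal G$, for some $\eta=\eta(\varepsilon)\in(0,1)$,

$$\varepsilon N\le\mu\le N,\qquad\chi\le1/\varepsilon,\qquad\|b\|^2\le CN,\qquad\Pi+bb^T/N\succeq\eta I. \tag{C6}$$

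From here to the end of Appendix E we fix $(x,v)\in\mathcal G$, with $\mu=\hat\mu$, $\nu=\hat q$ and $k=N-\mu$.

### 3. Moments of the determinant

We claim that

$$\mathbb E_0\bar J^4\le C. \tag{C7}$$

By Lemma 4 and (C6), $\mathsf H\succeq\lambda_0I$ with probability at least $3/4$, where $\lambda_0=cN$. Let $\phi$ equal $\log$ on $[\lambda_0,\infty)$, and continue it by its tangent line below $\lambda_0$. Put $\mathcal L=\mathrm{Tr}\,\phi(\mathsf H)$. Then $J\le e^{\mathcal L}$ always, with equality when $\mathsf H\succeq\lambda_0I$. Moreover

$$\|\nabla_{\tilde G}\mathcal L\|_F^2=4\|\tilde G\,\Pi^{1/2}\phi'(\mathsf H)\Pi^{1/2}\|_F^2\le4\mathrm{Tr}[\mathsf H\phi'(\mathsf H)^2]\le4d/\lambda_0\le C.$$

By (I1), $\mathbb E_0J^4\le Ce^{4\mathbb E_0\mathcal L}$. Also $J=e^{\mathcal L}\ge ce^{\mathbb E_0\mathcal L}$ with probability at least $1/2$. These two bounds prove (C7).

## Appendix D: Statistical properties of the free energy

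### 1. An exact representation

By (B2) and (C1), $X^Tv=-h$. Hence

$$\|G(y,s)\|^2=\|v\|^2-2h\cdot\bar y+\|X\bar y\|^2.$$

Substituting this in (A1), and using $e^{O(\mu)}=(1+\chi)^{N/2}e^{-k/2}$, gives

$$P_\beta(dy|\mathcal D)=\frac{w(y)\,\nu(dy)}{\Lambda},\qquad\Lambda=\langle w\rangle_\nu=e^{\hat\Phi-\beta F_\beta}, \tag{D1}$$

where

$$w(y)=(1+\chi)^{N/2}\exp\big\{\tfrac\mu2(\|\bar y\|^2-\chi)-\tfrac12\|X\bar y\|^2\big\}.$$

We must show that $\Lambda$ is of order one.

For $n$ points let $S$ be the $n\times n$ matrix $S_{ij}=\bar y_i\cdot\Pi\bar y_j$. By (C5),

$$K_n:=\mathbb E_0\prod_{i=1}^nw(y_i)=\frac{(1+\chi)^{nN/2}}{\det(I+S)^{(N-1)/2}}\exp\Big\{\frac12\sum_i\big[\mu(\|\bar y_i\|^2-\chi)-(b\cdot\bar y_i)^2\big]\Big\}. \tag{D2}$$

For $r\ge0$ we have

$$-\tfrac12(r-\chi)^2\le\log\frac{1+r}{1+\chi}-\frac{r-\chi}{1+\chi}\le0.$$

Apply this to the eigenvalues of $S$. Using $N/(1+\chi)=\mu$ and $0\le\log\det(I+S)\le\sum_i\|\bar y_i\|^2$, we get

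$$-\frac12\sum_i(b\cdot\bar y_i)^2\le\log K_n\le\frac12\sum_i\big[N(a\cdot\bar y_i)^2+\|\bar y_i\|^2\big]+\frac N4\|S-\chi I\|_F^2. \tag{D3}$$

Since $\langle(b\cdot\bar y)^2\rangle_\nu\le\|b\|^2/\mu\le C$, the lower bound and Jensen's inequality give

$$\mathbb E_0\Lambda\ge c. \tag{D4}$$

### 2. The second moment

For two replicas define $\Xi=\|\bar Y\bar Y^T-\chi I\|_F^2+\|\bar Ya\|^2$.

**Lemma 5.** *We have*

$$\mathbb E_0\big[\Lambda^2\langle(1+N\Xi)^4\rangle_\beta\big]=\big\langle K_2(1+N\Xi)^4\big\rangle_{\nu^{\otimes2}}\le C. \tag{D5}$$

*Proof.* The equality follows from (D1). For the bound, write

$$\det(I+S)^{-(N-1)/2}=\mathbb E_We^{-\mathrm{Tr}(WS)/2},$$

where $W$ is a standard $2\times2$ Wishart matrix with $N-1$ degrees of freedom. Put

$$Y=W^{1/2}\bar Y,\qquad z_*=\max(N,\|W\|),\qquad\gamma=\eta N/z_*.$$

*Reduction to Lemma 3.* By (C6), all eigenvalues of $\Pi+bb^T/z_*$ are at least $\gamma$, and at most one is below $1$. So this matrix dominates $I-(1-\gamma)ee^T$ for some unit vector $e$. Since $\|\bar Yb\|^2\ge\|Yb\|^2/z_*$,

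$$\mathrm{Tr}(WS)+\|\bar Yb\|^2\ge\|Y\|_F^2-(1-\gamma)\|Ye\|^2.$$

Define the measure

$$d\nu_W=\det(W/\mu)^{k/2}\exp\tfrac12\big\{\mu\|\bar Y\|_F^2-\|Y\|_F^2+(1-\gamma)\|Ye\|^2\big\}\,d\nu^{\otimes2}.$$

Then

$$K_2\,d\nu^{\otimes2}\le(N/\mu)^Ne^{-k}\,\mathbb E_W\big[\det(W/\mu)^{-k/2}d\nu_W\big]\le C\,\mathbb E'_W[d\nu_W], \tag{D6}$$

where under $\mathbb E'_W$ the matrix $W$ is Wishart with $N-1-k=\mu-1$ degrees of freedom. To check the constant in (D6), recall that $\det W$ is a product of independent chi-square variables $z_i$ with $N-i$ degrees of freedom, $i=1,2$. Stirling's formula and $\varepsilon N\le\mu\le N$ give

$$(N/\mu)^{N/2}e^{-k/2}\,\mathbb E(z_i/\mu)^{-k/2}=\Big(\frac N\mu\Big)^{N/2}\Big(\frac\mu{2\mathrm e}\Big)^{k/2}\frac{\Gamma(\frac{\mu-i}2)}{\Gamma(\frac{N-i}2)}\le C. \tag{D7}$$

*Moments at fixed $W$.* Let $\Theta$ be a symmetric $2\times2$ matrix with $\|\Theta\|\le\gamma/2$, and let $H$ be a $2\times d$ matrix. Write $\exp\{(1-\gamma)\|Ye\|^2/2\}$ as the average of $\exp\{\sqrt{1-\gamma}\,\xi\cdot Ye\}$ over $\xi\sim\mathcal N(0,I_2)$. Applying (B5) to the matrix $W^{1/2}(I-\Theta)W^{1/2}$ gives

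$$\begin{aligned}\int e^{\frac12\mathrm{Tr}[\Theta(YY^T-kI)]+\mathrm{Tr}(HY^T)}d\nu_W&\le\frac{e^{-k\mathrm{Tr}\Theta/2}}{\det(I-\Theta)^{k/2}}\,\mathbb E_\xi\exp\frac{\|H+\sqrt{1-\gamma}\,\xi e^T\|_F^2}{2-\gamma}\\&\le\frac2\gamma\exp\Big\{\frac k2\|\Theta\|_F^2+\frac{\|H\|_F^2}\gamma\Big\}.\end{aligned}$$

For $\|\Theta\|_F\le\gamma/(2\sqrt N)$ and $\|H\|_F\le\gamma$, this is at most $C/\gamma$. Hence, for $0\le j\le8$, the $j$-th absolute moment under $\nu_W$ of each entry of $(YY^T-kI)/\sqrt N$ and of $Ya$ is at most $C\gamma^{-j-1}$.

*Averaging over $W$.* We have

$$\bar Y\bar Y^T-\chi I=W^{-1/2}(YY^T-kI)W^{-1/2}+\chi W^{-1}(\mu I-W),\qquad\bar Ya=W^{-1/2}Ya.$$

Under $\mathbb E'_W$, the Bartlett decomposition shows that $1/\gamma$, $N\|W^{-1}\|$ and $\|W-\mu I\|/\sqrt N$ have bounded moments of any fixed order once $N$ is large. Substitution in (D6) proves (D5). ∎

### 3. The lower tail and the proof of Theorem 2

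Regard $\Lambda$ as a function of $\tilde G$. Let $T=\langle\bar y\bar y^T\rangle_\beta$, so that

$$\|T\|_F^2=\langle(\bar y_1\cdot\bar y_2)^2\rangle_\beta\le\langle\Xi\rangle_\beta.$$

By (D4), (D5) and the Paley–Zygmund inequality, $\Lambda\ge c$ with probability at least $c$. Now apply Markov's inequality to (D5), and use (I2). This gives a set $\Omega$ of matrices, of Gaussian measure at least $c$, on which

$$\Lambda\ge c,\qquad\|T\|_F\le C/\sqrt N,\qquad\|\tilde G\|\le C\sqrt N.$$

For $\tilde G\in\Omega$ and any matrix $\Delta$, Jensen's inequality with respect to the Gibbs measure at $\tilde G$ gives

$$\log\Lambda(\tilde G+\Delta)\ge\log\Lambda(\tilde G)-\|\tilde G\|\|T\|_F\|\Delta\|_F-\tfrac12\|T\|_F\|\Delta\|_F^2.$$

So at Frobenius distance $r$ from $\Omega$ we have

$$\log\Lambda\ge-C(1+r+r^2/\sqrt N).$$

By (I3), for $N\ge N_0$,

$$\mathbb E_0\Lambda^{-4}\le C. \tag{D8}$$

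Finally, (C4), (C7), (D5), (D8) and the Cauchy–Schwarz inequality give

$$\mathbb E[\Lambda+\Lambda^{-1}\,|\,\mathcal T]=\mathbb E_0[\bar J(\Lambda+\Lambda^{-1})]\le C.$$

By (D1) this proves (11), and (12) follows from Markov's inequality. ∎

The same bounds give

$$\mathbb E\big[\langle(1+N\Xi)^2\rangle_\beta\,\big|\,\mathcal T\big]\le\big(\mathbb E_0[\bar J^2\Lambda^{-2}]\big)^{1/2}\big(\mathbb E_0[\Lambda^2\langle(1+N\Xi)^4\rangle_\beta]\big)^{1/2}\le C. \tag{D9}$$

## Appendix E: Distribution of posterior samples

Fix $y_1,\dots,y_n$, and define the tilted expectation

$$\mathbb E_*[f]=\mathbb E_0\Big[f\prod_iw(y_i)\Big]\Big/K_n.$$

By (C4) and (D1), the density of $P_n$ relative to $\nu^{\otimes n}$ is

$$\rho_n=K_n\,\mathbb E_*[\bar J\Lambda^{-n}]. \tag{E1}$$

### 1. The bound on $D(P_n\|\nu^{\otimes n})$

Apply Jensen's inequality for $r\log r$ under $\mathbb E_*$, and integrate against $K_n\,d\nu^{\otimes n}$. This gives

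$$\int\log\frac{\rho_n}{K_n}\,dP_n\le\mathbb E_0[\bar J\log\bar J]-n\,\mathbb E_0[\bar J\log\Lambda]\le Cn,$$

by (C7) and (11).

The upper bound on $\log K_n$ in (D3) is a sum of $O(n^2)$ terms. Each term involves at most two replicas and is at most $C(1+N\Xi)^2$, evaluated on such a pair. By (D9), $\int\log K_n\,dP_n\le Cn^2$.

Adding the two estimates gives $D(P_n\|\nu^{\otimes n})\le Cn^2$.

### 2. The bound on $D(\nu^{\otimes n}\|P_n)$

Under $\mathbb E_*$ the rows of $\tilde G$ are independent centred Gaussian vectors with covariance

$$Q=\Big(I+\sum_i\Pi^{1/2}\bar y_i\bar y_i^T\Pi^{1/2}\Big)^{-1}\preceq I,\qquad\det Q=\frac1{\det(I+S)}.$$

We claim that

$$\mathbb E_*\bar J\ge\det Q,\qquad\mathbb E_*\bar J^2\le C,\qquad\mathbb E_*\Lambda\le C/\det Q. \tag{E2}$$

*The first two bounds.* In an eigenbasis of $Q$, passing from $\mathbb E_0$ to $\mathbb E_*$ multiplies the columns of $\tilde G$ by numbers $r_i\le1$ with $\prod_i r_i^2=\det Q$.

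Up to the factor $\det\Pi$, the quantity $J=\det\Pi\,\det(\mathsf D'+\tilde G^T\tilde G)$ is a Gram determinant. As a function of a single column $g$ of $\tilde G$, it therefore has the form $\|Mg+l\|^2$. Scaling $g$ by $r_i$ multiplies the mean of this function by at least $r_i^2$. It cannot increase the second moment, which is an even convex function of $r_i$. Treating the columns one at a time, and using (C7), proves the first two bounds.

*The third bound.* We have

$$\mathbb E_*e^{-\|X\bar y\|^2/2}=\mathbb E_ze^{-z\,\bar y\cdot M_z\bar y/2},\qquad M_z=\Pi^{1/2}Q\,\Pi^{1/2}+bb^T/z,$$

where $z$ is chi-square with $N-1$ degrees of freedom. Let $M_-$ be $M_z$ with its eigenvalues above $1$ replaced by $1$. Averaging (B4) over $g\sim\mathcal N(0,z(I-M_-))$ gives

$$\big\langle e^{(\mu\|\bar y\|^2-z\,\bar y\cdot M_z\bar y)/2}\big\rangle_\nu\le(z/\mu)^{-k/2}(\det M_-)^{-1/2}.$$

Put $\gamma=\eta N/\max(N,z)$. Since $Q\succeq(\det Q)I$, (C6) shows that the smallest eigenvalue of $M_-$ is at least $\gamma\det Q$.

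The matrix $\Pi^{1/2}Q\,\Pi^{1/2}$ has the same spectrum as $Q-Q^{1/2}aa^TQ^{1/2}$. By interlacing, the product of the other $d-1$ eigenvalues of $M_-$ is at least $\det Q$.

Thus $\det M_-\ge\gamma(\det Q)^2$. The factor $z^{-k/2}$ changes the number of degrees of freedom of $z$ to $\mu-1$, and $\gamma^{-1/2}$ has bounded mean under this law. The third bound in (E2) now follows from (D7).

*Conclusion.* Hölder's inequality, with weights proportional to $1,n,n$, gives

$$(\mathbb E_*\bar J)^{2n+1}\le\mathbb E_*[\bar J\Lambda^{-n}]\,(\mathbb E_*\bar J^2)^n(\mathbb E_*\Lambda)^n.$$

Combining this with (E1), (E2) and (D3), we obtain

$$-\log\rho_n\le\frac12\sum_i(b\cdot\bar y_i)^2+(3n+1)\sum_i\|\bar y_i\|^2+Cn.$$

By (C6), the mean of the right side under $\nu^{\otimes n}$ is at most $Cn^2$. This completes the proof of Theorem 3. ∎

## Appendix F: Observables and the noise parameter

*Proof of Corollary 1.* Fix $\mathcal T$ in $\mathcal G$. After multiplication by $\beta^{1/2}/\sigma$, the map $f$ is 1-Lipschitz in $y$. Put $\bar f=f-\langle f\rangle_\nu$. We must bound

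$$\mathbb E\big[\|\langle\bar f\rangle_\beta\|^2\,\big|\,\mathcal T\big]=\int\bar f(y_1)\cdot\bar f(y_2)\,dP_2.$$

We have $\|\bar f(y)\|^2\le2\|\bar y\|^2+2\chi$. Applying (I1) in $y_1$ and then (B4) in $y_2$ gives

$$\big\langle e^{\sqrt\mu\,\bar f(y_1)\cdot\bar f(y_2)}\big\rangle_{\nu^{\otimes2}}\le\big\langle e^{\|\bar f\|^2/2}\big\rangle_\nu\le e^\chi(1-2/\mu)^{-k/2}\le C.$$

The variational inequality for relative entropy and Theorem 3 now give

$$\sqrt\mu\int\bar f(y_1)\cdot\bar f(y_2)\,dP_2\le D(P_2\|\nu^{\otimes2})+C\le C.$$

Since $\mu\ge\varepsilon N$, this is (15). ∎

*Proof of Corollary 2.* Put $\lambda=\sigma_*^2/\sigma^2\in[0,1]$. By (3) and (4), both $\beta F_\beta$ and $\hat\Phi$ are concave and non-decreasing in $\lambda$, and they agree at $\lambda=0$. The choice $q=q_0$ shows that each exceeds its value at $0$ by at most $\lambda B(\|G\|^2+N)/2$, with $B$ evaluated at $\sigma_*$.

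With probability at least $1-e^{-N}$ we have $\|G\|\le C\sqrt N$. On this event both functions are $CN$-Lipschitz in $\lambda$, and (B3) gives $\hat\mu\ge cN$ for every $\lambda$.

Apply (12), with $\varepsilon$ decreased if necessary and with $x=2\log N$, at the $N$ points $\lambda=j/N$, $1\le j\le N$. A union bound and the Lipschitz property give (16). ∎

---

[1] A. Mozeika, F. Aguirre-Lopez, M. Sheikh, F. Antenucci, and A. C. C. Coolen, arXiv:2009.13229 (2020).

[2] A. C. C. Coolen, M. Sheikh, A. Mozeika, F. Aguirre-Lopez, and F. Antenucci, arXiv:2004.06329 (2020).

[3] C. Thrampoulidis, E. Abbasi, and B. Hassibi, arXiv:1601.06233 (2016).

[4] M. Celentano, A. Montanari, and Y. Wei, Ann. Statist. **51**, 2194 (2023).

[5] K. Asgari, A. Montanari, and B. Saeed, arXiv:2502.01953 (2025).

[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

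[7] J. Barbier, W.-K. Chen, D. Panchenko, and M. Sáenz, arXiv:2107.06936 (2021).

[8] M. Sáenz and P. Sur, *Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out*, preprint.

[9] D. J. Thouless, P. W. Anderson, and R. G. Palmer, Philos. Mag. **35**, 593 (1977).

[10] F. Krzakala, A. Manoel, E. W. Tramel, and L. Zdeborová, *Variational free energies for compressed sensing*, in Proc. IEEE ISIT (2014).

[11] J. Qiu and S. Sen, *The TAP free energy for high-dimensional linear regression*, Ann. Appl. Probab. **33** (2023).

[12] Z. Yu and J. Liu, *Proof of the TAP free energy for high-dimensional linear regression with spherical priors at all temperatures*, preprint (2025).

[13] M. Celentano, Z. Fan, L. Lin, and S. Mei, arXiv:2311.08442 (2023).

[14] D. Guo and S. Verdú, IEEE Trans. Inf. Theory **51**, 1983 (2005).

[15] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, J. Funct. Anal. **214**, 410 (2004).

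[16] E. Bolthausen, *A Morita type proof of the replica-symmetric formula for SK*, arXiv:1809.07972 (2018).

[17] Z. Fan, S. Mei, and A. Montanari, Ann. Probab. **49**, 1 (2021).

[18] B. Huang, *Capacity threshold for the Ising perceptron*, in Proc. IEEE FOCS (2024).

[19] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians* (Springer, 2003), Sec. 2.2.

[20] M. Advani and S. Ganguli, *An equivalence between high dimensional Bayes optimal inference and M-estimation*, in Advances in Neural Information Processing Systems 29 (2016).

[21] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[22] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (North-Holland, 2001), p. 317.

[23] B. Maurey, Geom. Funct. Anal. **1**, 188 (1991).

[24] L. D. Brown, *Fundamentals of Statistical Exponential Families* (Institute of Mathematical Statistics, 1986), Theorem 3.6.

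[25] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Ch. 6.
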